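\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\allowdisplaybreaks

\title{Minimax Games with Coupled Linear Constraints:\\ Optimal Gradient Complexity at Every Feasibility Tolerance}
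\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonsmooth nonconvex-(strongly) concave minimax games with coupled linear constraints, where stationarity is required to accuracy $\varepsilon$ and feasibility to accuracy $\delta\le\varepsilon$. For $\delta=\varepsilon$, Zhang, Xu and Dai obtained the complexity $\cO(\kappa^2\varepsilon^{-2})$ in the strongly concave setting and $\cO(\varepsilon^{-4})$ in the concave setting. Recent optimal methods for uncoupled games improve these rates, but their cost grows like $\delta^{-3/2}$. We develop two primal-dual majorant algorithms that together need only $\cO(\varepsilon^{-2}\min\{\sqrt{\kappa\varepsilon/\delta},\kappa\})$ and $\cO(\varepsilon^{-2}\min\{\delta^{-1/2},\varepsilon^{-1}\})$ gradient evaluations in the two settings. In particular, $\cO(\kappa\varepsilon^{-2})$ and $\cO(\varepsilon^{-3})$ gradients suffice for all constraint matrices and all feasibility tolerances. We prove matching lower bounds for randomized algorithms that know the constraints completely. Thus accurate satisfaction of a coupled constraint makes a minimax game strictly harder, and the loss is at most a factor $\sqrt\kappa$, respectively $\varepsilon^{-1/2}$.
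\end{abstract}

\section{Introduction}

Adversarial models in learning, signal processing and resource allocation are often written as
\begin{equation}\label{plain}
\min_{x\in\X}\max_{y\in\Y}f(x,y),
\end{equation}
with $f$ smooth, nonconvex in $x$ and concave in $y$. The first-order complexity of \eqref{plain} is now understood. An $\varepsilon$-stationary pair costs $\Theta(\varepsilon^{-5/2})$ gradients, or $\Theta(\sqrt\kappa\,\varepsilon^{-2})$ if $f(x,\cdot)$ is strongly concave with condition number $\kappa$ \cite{PZL,ZXS}.

When the players share a resource, the first player also determines which responses are available to the second. This leads to the problem considered in this paper,
\begin{equation}\label{P}
\min_{x\in\X}\ \Phi(x),\qquad \Phi(x):=\max_{\substack{y\in\Y\\ Ax+By=c}}\{f(x,y)+h(x)-g(y)\}.\tag{P}
\end{equation}
The sets $\X\subset\R^n$ and $\Y\subset\R^m$ are nonempty, convex and compact, $h$ and $g$ are finite convex functions that may be nonsmooth, and $A\in\R^{p\times n}$, $B\in\R^{p\times m}$, $c\in\R^p$.

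Zhang, Xu and Dai \cite{ZXD} solved \eqref{P} by a single-loop algorithm, PDAPG, with complexity $\cO(\kappa^2\varepsilon^{-2})$ in the strongly concave setting and $\cO(\varepsilon^{-4})$ in the concave setting. Better rates follow by dualizing the constraint and applying an optimal method for \eqref{plain} or its composite version \cite{KMZ,PZL,ZXS}. Both approaches treat the constraint as part of the smooth function. To reach a constraint violation $\delta\ll\varepsilon$, one multiplies the constraint by $\varepsilon/\delta$. This multiplies the Lipschitz constant by the same order, and the gradient bound of the optimal methods by $(\varepsilon/\delta)^{3/2}$. Yet the constraint is known explicitly, and only $f$ has to be learned from gradients. We ask how much of this extra cost is necessary.

\subsection{Motivated Applications}

\textbf{Attacks on network flows.} In the model of \cite{THZ}, the coupled constraint limits the sum of the regular and adversarial flows on each edge. Its residual is a capacity overload. One may need this overload to be negligible while accepting a moderate error in the marginal costs.

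\textbf{Distributionally robust learning.} In the constrained model of \cite{ZXD}, a gradient of $f$ requires differentiating the loss of every sample, whereas a product with $A$ or $B$ involves no loss function. It is therefore natural to count the two kinds of operations separately.

\subsection{Contributions}

Let $L$ be the Lipschitz constant of $\nabla f$, $D$ the diameter of $\Y$, and $\Delta$ the initial gap. Put $\kappa=L/\mu$ in the $\mu$-strongly concave setting and $\kappa=LD/\varepsilon$ in the concave setting. For small $\varepsilon$ and $\delta\le\|A\|\varepsilon/L$, we show that the gradient complexity of \eqref{P} is
\begin{equation}\label{law}
\Theta\left(\frac{L\Delta}{\varepsilon^2}\sqrt{\kappa\,\min\Big\{\kappa,\ \frac{\|A\|\varepsilon}{L\delta}\Big\}}\right).
\end{equation}

First, we give deterministic algorithms attaining \eqref{law} (Theorems \ref{thm:sc} and \ref{thm:c}). The gradient bound has no logarithmic factor and does not involve $\|B\|$. It stays bounded as $\delta\to0$ or $\|A\|\to\infty$. No bound on the multipliers is assumed. Table \ref{tab} compares the rates. For example, at $\delta=\varepsilon^2$ the best available bound in the concave setting drops from $\varepsilon^{-4}$ to $\varepsilon^{-3}$.

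Second, we prove the matching lower bound for all randomized algorithms, even if all computations not involving $f$ are free (Theorem \ref{thm:lb}). Hence the accelerated rate $\sqrt\kappa\,\varepsilon^{-2}$ is impossible for small $\delta$.

Third, under a constraint qualification we obtain exactly feasible points, with gradient bounds independent of $A$ and $B$ (Corollary \ref{cor}). For the weaker stationarity measure of \cite{ZXD} with fixed parameters, $\cO(\varepsilon^{-5/2})$ gradients suffice for this in the concave setting.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\hline
Method & Strongly concave & Concave\\ \hline
PDAPG \cite{ZXD}, for $\delta=\varepsilon$ & $\kappa^2\varepsilon^{-2}$ & $\varepsilon^{-4}$\\
Optimal uncoupled methods on the dual & $\sqrt\kappa\,\varepsilon^{-2}(\varepsilon/\delta)^{3/2}$ & $\varepsilon^{-1}\delta^{-3/2}$\\
This paper, upper and lower bounds & $\varepsilon^{-2}\min\{\sqrt{\kappa\varepsilon/\delta},\kappa\}$ & $\varepsilon^{-2}\min\{\delta^{-1/2},\varepsilon^{-1}\}$\\ \hline
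\end{tabular}
\caption{Gradient evaluations for $\delta\le\varepsilon$, with $L,D,\Delta,\|A\|,\|B\|$ fixed and positive.}\label{tab}
\end{table}

\subsection{Related Works}

For coupled linear constraints, Tsaknakis, Hong and Zhang \cite{THZ} developed a duality theory and an algorithm for strongly convex-strongly concave objectives. Dai, Wang and Zhang \cite{DWZ} treated bilinearly coupled convex-concave objectives. The closest work to ours is \cite{ZXD}. For nonlinear coupled constraints, Lu and Mei \cite{LM1,LM2} obtained $\tilde\cO(\varepsilon^{-4})$ in the concave setting and $\tilde\cO(\varepsilon^{-7/2})$ in the strongly concave setting. ALDER \cite{ALDER} removes the logarithmic factors. These bounds use one tolerance for stationarity and feasibility.

For \eqref{plain}, the rate $\tilde\cO(\varepsilon^{-5/2})$ goes back to \cite{KM,LJJ,OLR}, and we use their reduction of the concave setting to the strongly concave one. The logarithms were removed in \cite{KMZ,PZL,ZXS}. Lower bounds were proved in \cite{Li,ZY} under strong concavity and in \cite{PZL,ZXS} without it. Separate counts for different oracles were studied by Lan \cite{Lan} for convex minimization, and in \cite{Bor}, among others, for convex-concave problems.

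Several of our tools are known. The inner loop of Algorithm \ref{alg1} combines the partial conjugation of Kovalev and Gasnikov \cite{KG} with the acceleration of Monteiro and Svaiter \cite{MS}. Averaging linearizations is a conditional gradient step on a conjugate problem \cite{Bach}. The lower bound uses zero-chains \cite{CDHS} with inserted inner chains \cite{Li,ZY}, in which primal and dual coordinates alternate \cite{OX,PZL,ZXS}. It handles randomized algorithms by hiding the chain, as in \cite{CDHS,WS}. The new ingredients are the extrapolated update of a majorant, which separates the curvature of $f$ from the nonconvexity caused by the constraint, and a hard instance in which the constraint amplifies small moves of the minimizing player.

\subsection{Organization}

Section \ref{sec:up} presents the algorithms and their complexity. Section \ref{sec:low} gives the lower bound, and Section \ref{sec:con} concludes. The longer proofs are in the Appendix.

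\subsection{Notations}

All norms are Euclidean or spectral. For a closed convex set $C$, we write $P_C$ for the projection onto $C$, $\ri C$ for its relative interior, $\iota_C$ for its indicator function, and $C_r$ for the set of points within distance $r$ of $C$. We put $\bar h=h+\iota_\X$, $\bar g=g+\iota_\Y$ and $\Prox^\alpha_{h,\X}(v)=\argmin_x\{\bar h(x)+\frac\alpha2\|x-v\|^2\}$. Superscripts $x$ and $y$ denote the two blocks of a vector. In the theorems and lemmas, $\cO(\cdot)$ hides absolute constants. The notation $\tilde\cO(\cdot)$ also hides logarithms.

\section{Nonconvex-(Strongly) Concave Minimax Problems with Coupled Linear Constraints}\label{sec:up}

\subsection{Dual Problem and Affine Majorants}

\begin{assumption}\label{A1}
On $\X\times\Y$, the function $f$ has an $L$-Lipschitz gradient and is concave in $y$. For every $x\in\X$ there is $y\in\Y$ with $Ax+By=c$.
\end{assumption}

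This is the setting of \cite{ZXD}. The feasibility condition is needed there and here to ensure that $\Phi^*:=\inf_\X\Phi$ is finite. With $\cL(x,y,\lambda)=f(x,y)-\ip{\lambda}{Ax+By-c}$, the dual problem is
\begin{equation}\label{D}
\inf_{\lambda}\min_{x\in\X}\max_{y\in\Y}\{\cL(x,y,\lambda)+h(x)-g(y)\}.\tag{D}
\end{equation}

\begin{definition}\label{def}
A triple $(x,y,\lambda)\in\X\times\Y\times\R^p$ is an \emph{$(\varepsilon,\delta)$-KKT point} of \eqref{P} if
\[
\dist\big(0,\nabla_x\cL+\partial\bar h(x)\big)\le\varepsilon,\qquad
\dist\big(0,\nabla_y\cL-\partial\bar g(y)\big)\le\varepsilon,\qquad
\|Ax+By-c\|\le\delta .
\]
\end{definition}

The stationarity measure of \cite{ZXD} is the norm of
\[
\nabla G^{\alpha,\beta}=\Big(\alpha\big[x-\Prox^\alpha_{h,\X}(x-\tfrac1\alpha\nabla_x\cL)\big],\ \beta\big[y-\Prox^\beta_{g,\Y}(y+\tfrac1\beta\nabla_y\cL)\big],\ \nabla_\lambda\cL\Big).
\]
If $\zeta\in\partial\bar h(x')$, then $x'=\Prox^\alpha_{h,\X}(x'+\zeta/\alpha)$. Nonexpansiveness therefore gives, for all $x$ and $v$,
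\begin{equation}\label{gm}
\alpha\|x-\Prox^\alpha_{h,\X}(x-v/\alpha)\|\le\|v+\zeta\|+2\alpha\|x-x'\|.
\end{equation}
Take $x'=x$ and argue likewise for $y$. Then every $(\varepsilon,\delta)$-KKT point satisfies $\|\nabla G^{\alpha,\beta}\|^2\le2\varepsilon^2+\delta^2$ for all $\alpha,\beta>0$. So our upper bounds apply to the measure of \cite{ZXD}.

Our algorithms evaluate $\nabla f$ slightly outside $\X\times\Y$. We first work under the next assumption, and remove it in Proposition \ref{prop}.

\begin{assumption}\label{A2}
The smoothness and the (strong) concavity of $f$ hold on $\X_r\times\Y_r$, where $r=\varepsilon/L$.
\end{assumption}

Until Section \ref{sec:c} we use the following \emph{normal form}: $f$ is concave in $y$, $g$ is $\mu$-strongly convex with $0<\mu\le L$, and $\kappa=L/\mu$. A $\mu$-strongly concave problem is brought to this form by adding $\frac\mu2\|y\|^2$ to both $f$ and $g$. This at most doubles $L$ and does not change the KKT residuals.

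A \emph{state} is a triple $(x,\lambda,\ell)$ with $x\in\X$, $\lambda\in\R^p$ and $\ell$ an affine function satisfying $\ell\ge f(x,\cdot)$ on $\Y_r$. For a state, write $\pi=\nabla\ell$, $\rho(y)=Ax+By-c$, and
\[
M(y)=h(x)+\ell(y)-\bar g(y)-\ip{\lambda}{\rho(y)},\qquad \bar y=\argmax_yM(y),\qquad J=M(\bar y).
\]
The number $J$ bounds the objective of \eqref{D} from above and serves as our potential. For $x+u\in\X_r$ and $y'\in\Y$, define the affine function
\[
\ell_{u,y'}(y)=f(x+u,y')+\ip{\nabla_yf(x+u,y')}{y-y'}+\tfrac L2\|u\|^2 .
\]

\begin{lemma}\label{lem:state}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, and let $(x,\lambda,\ell)$ be a state.
\begin{enumerate}
\item[(a)] $J\ge\Phi^*$, and $M(y)\le J-\frac\mu2\|y-\bar y\|^2$ for all $y$.
\item[(b)] If $y\in\Y$ and $e=\nabla_yf(x,y)-\pi$, then $\ell(y)-f(x,y)\ge\frac1{2L}\|e\|\min\{\|e\|,\varepsilon\}$.
\item[(c)] Let $\tau\in[0,1]$, $x+u_t\in\X_r$ and $y_t\in\Y$, and let $\omega_t\ge0$ sum to one. Then
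\[
(1-\tau)\ell+\tau\textstyle\sum_t\omega_t\ell_{u_t,y_t}\ \ge\ f\big(x+\tau\sum_t\omega_tu_t,\cdot\big)\quad\text{on }\Y_r .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $y\in\Y$ and $\rho(y)=0$, then $M(y)\ge f(x,y)+h(x)-g(y)$. Hence $J\ge\Phi(x)$. The second claim follows from the strong concavity of $M$.

(b) Let $e\ne0$, $s=\min\{\|e\|,\varepsilon\}/L$ and $y'=y+se/\|e\|\in\Y_r$. From $\ell(y')\ge f(x,y')$ and smoothness we get $\ell(y)-f(x,y)\ge s\|e\|-Ls^2/2\ge s\|e\|/2$.

(c) The function $u\mapsto f(x+u,y)+\frac L2\|u\|^2$ is convex. It is at most $\ell(y)$ at $0$, and at most $\ell_{u_t,y_t}(y)$ at $u_t$ by concavity in $y$. Apply Jensen's inequality.
\end{proof}

Given $(x_1,y_1,\lambda_1)\in\X\times\Y\times\R^p$, the \emph{initial state} is $(x_1,\lambda_1,\ell_1)$, where $\ell_1$ is the linearization of $f(x_1,\cdot)$ at $y_1$. Let $J_1=\max_yM(y)$ be its potential, and set
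\begin{equation}\label{par}
\Delta=J_1-\Phi^*,\quad N=1+\frac{L\Delta}{\varepsilon^2},\quad
\chi_A=\max\Big\{1,\frac{\|A\|\varepsilon}{L\delta}\Big\},\quad
\chi_B=\max\Big\{1,\frac{\|B\|\varepsilon}{L\delta}\Big\}.
\end{equation}
We define $\Delta$ in the same way for a problem that is not in normal form. Moving the strong concavity from $f$ to $g$ does not increase it. If $y_1$ solves the inner problem of \eqref{D} at $(x_1,\lambda_1)$, then $\Delta$ is the usual initial gap of \eqref{D}. If $\lambda_1=0$, then $\Delta$ is at most $LD^2/2$ plus the oscillation of $f+h-g$ on $\X\times\Y$, whatever $A$, $B$ and $c$ are.

\subsection{Two Primal-Dual Majorant Algorithms}

The term $\ip{\lambda}{Ax}$ is nonconvex in $(x,\lambda)$ and forces steps of relative length $\theta=1/\chi_A$. Our first algorithm takes such short steps, but it evaluates $\nabla f$ at the end of a step that is $1/\theta$ times longer. By Lemma \ref{lem:state}(c), the new linearizations then need only a weight of order $\theta$. The old majorant keeps the remaining weight and lowers the condition number of the subproblem from $\kappa$ to $\theta\kappa$.

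Specifically, let $\gamma=\varepsilon^2/(L\delta^2)$. For the current state, put $U=\{u:\|u\|\le r,\ x+\theta u\in\X\}$ and
\begin{align*}
R(u)&=\theta^{-1}[h(x+\theta u)-h(x)]-\ip{\lambda}{Au}+L\|u\|^2+\iota_U(u),\\
Q(y)&=\ell(y)+\theta^{-1}[J-M(y)]+\tfrac\gamma2\|\rho(y)\|^2,\\
\Lambda(u,y)&=f(x+u,y)+R(u)-Q(y).
\end{align*}
The function $\Lambda$ is $L$-strongly convex in $u$ and concave in $y$. Algorithm \ref{alg1} performs a fixed number of accelerated steps on $\Lambda$ and then updates the state.

\begin{algorithm}[ht]
\caption{(Extrapolated majorant algorithm, for $\chi_A\le\kappa$)}\label{alg1}
\textbf{Step 1}: Start from the initial state. Set $\tau=\theta/2$, $\sigma=12L$, $T=\lceil7\sqrt{\theta\kappa}\,\rceil$ and $\omega_t=\frac{2t}{T(T+1)}$.

\textbf{Step 2}: Set $z_0=\hat z_0=(0,\bar y)$. For $t=1,\dots,T$, compute
\begin{gather*}
\tilde z_t=(\tilde v_t,\tilde y_t)=\tfrac{t-1}{t+1}z_{t-1}+\tfrac2{t+1}\hat z_{t-1},\qquad
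\tilde d_t=\nabla f(x+P_U\tilde v_t,\ P_\Y\tilde y_t),\\
u_t=\argmin_u\big\{R(u)+\ip{\tilde d_t^x}{u}+\tfrac\sigma4\|u+\tilde v_t\|^2\big\},\\
y_t\text{ and }q_t\in\partial Q(y_t)\text{ such that }\|q_t-\tilde d^y_t+\sigma(y_t-\tilde y_t)\|\le L\|y_t-\tilde y_t\|,\\
d_t=\nabla f(x+u_t,y_t),\qquad v_t=\tfrac12(u_t+\tilde v_t)+(\tilde d^x_t-d^x_t)/\sigma,\qquad z_t=(v_t,y_t),\\
w_t=\big(\sigma(u_t-v_t),\ d_t^y-q_t\big),\qquad \hat z_t=\hat z_{t-1}+\tfrac t{2\sigma}w_t .
\end{gather*}
\textbf{Step 3}: Set $\check x=x+\theta u_T$, $\check\lambda=\lambda+\theta\gamma\rho(y_T)$ and
\begin{align*}
e^x&=\nabla_xf(\check x,y_T)-d^x_T-\sigma v_T-2Lu_T-\theta\gamma A^\top\rho(y_T),\\
e^y&=\nabla_yf(\check x,y_T)-\theta q_T-(1-\theta)\pi .
\end{align*}
If $\|u_T\|<r$, $\|e^x\|\le\varepsilon$, $\|e^y\|\le\varepsilon$ and $\|A\check x+By_T-c\|\le\delta$, return $(\check x,y_T,\check\lambda)$.

\textbf{Step 4}: Go to Step 2 with the state
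\[
x^+=x+\tau\sum_t\omega_tu_t,\quad \lambda^+=\lambda+\tau\gamma\sum_t\omega_t\rho(y_t),\quad \ell^+=(1-\tau)\ell+\tau\sum_t\omega_t\ell_{u_t,y_t}.
\]
\end{algorithm}

When $\chi_A>\kappa$, even one gradient per short step is too many. Algorithm \ref{alg2} then takes many steps with the same gradient. It uses the model
\begin{align*}
\mathcal S(x',\lambda',y)={}&\bar h(x')+\ip{\nabla_xf(x,\bar y)}{x'-x}+11\kappa L\|x'-x\|^2\\
&+\ell(y)+\tfrac\mu4\|y-\bar y\|^2-\bar g(y)-\ip{\lambda'}{Ax'+By-c}
\end{align*}
and its value function $\Psi(x',\lambda')=\max_y\mathcal S(x',\lambda',y)$. The model is $\frac\mu2$-strongly concave in $y$, and $\Psi$ is convex in each argument separately. If $y'$ is the maximizer, then $\nabla_\lambda\Psi(x',\lambda')=c-Ax'-By'$. This gradient is $2\|B\|^2/\mu$-Lipschitz in $\lambda'$.

\begin{algorithm}[ht]
\caption{(Sliding majorant algorithm, for $\chi_A>\kappa$)}\label{alg2}
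\textbf{Step 1}: Start from the initial state. Set $\eta=\varepsilon/27$, $\sigma_x=\chi_AL$ and $\sigma_\lambda=\chi_AL\delta^2/\varepsilon^2$.

\textbf{Step 2}: Evaluate $\nabla f(x,\bar y)$ and set $e=\nabla_yf(x,\bar y)-\pi$. If $\|e\|>\eta$, replace $\ell$ by $(1-\tau)\ell+\tau\ell_{0,\bar y}$ with $\tau=\eta/(2\kappa\|e\|)$, and repeat Step 2.

\textbf{Step 3}: Set $(x^0,\lambda^0)=(x,\lambda)$. For $j=1,2,\dots$, compute
\begin{gather*}
x^j=\argmin_{x'}\big\{\Psi(x',\lambda^{j-1})+\tfrac{\sigma_x}2\|x'-x^{j-1}\|^2\big\},\\
\lambda^j\text{ such that }\|\nabla_\lambda\Psi(x^j,\lambda^j)+\sigma_\lambda(\lambda^j-\lambda^{j-1})\|\le\tfrac{\sigma_\lambda}{12}\|\lambda^j-\lambda^{j-1}\|,
\end{gather*}
until $\sigma_x\|x^j-x^{j-1}\|^2+\sigma_\lambda\|\lambda^j-\lambda^{j-1}\|^2\le\eta^2/(4\sigma_x)$. Set $(x',\lambda')=(x^j,\lambda^j)$ and $y'=\argmax_y\mathcal S(x',\lambda',y)$.

\textbf{Step 4}: If $\kappa L\|x'-x\|\le\eta$ and $L\|y'-\bar y\|\le3\eta$, return $(x',y',\lambda')$.

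\textbf{Step 5}: Set $\tau=\min\{1,L\|x'-x\|/\eta\}$ and $u=(x'-x)/\tau$, with $u=0$ if $x'=x$. Go to Step 2 with the state $(x',\lambda',(1-\tau)\ell+\tau\ell_{u,\bar y})$.
\end{algorithm}

Both algorithms store only the slope of $\ell$ and use no function values. We assume that the proximal maps of $\bar h,\bar g$ and the projections onto $\X,\Y$ are computed exactly. In Algorithm \ref{alg1}, the computation of $u_t$ and $P_U$ includes the ball $\|u\|\le r$. This adds a scalar search for the multiplier of the ball, which uses neither gradients nor matrix products, and which we also treat as exact. The points $y_t$ and $\lambda^j$ are supplied by the following standard fact.

\begin{lemma}\label{lem:rel}
Let $\psi$ be the sum of a convex function with $L_\psi$-Lipschitz gradient and a proper closed convex function. Let $\sigma>0$ and $K=1+L_\psi/\sigma$. For any $\tilde y$, $\cO(\sqrt K\log(2K))$ proximal gradient steps produce $y$ and $q\in\partial\psi(y)$ with $\|q+\sigma(y-\tilde y)\|\le\frac\sigma{12}\|y-\tilde y\|$.
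\end{lemma}

\begin{proof}
Let $y^*$ minimize $F=\psi+\frac\sigma2\|\cdot-\tilde y\|^2$ and put $s=\|\tilde y-y^*\|$. FISTA satisfies $F(y^k)-F(y^*)\le2K\sigma\|y^0-y^*\|^2/(k+1)^2$ \cite[Theorem 4.4]{BT}. By strong convexity, it halves the distance to $y^*$ in $\lceil4\sqrt K\rceil$ steps. Starting at $\tilde y$ and restarting, we reach $y'$ with $\|y'-y^*\|\le s/(25K)$. One more step with step size $1/(K\sigma)$ gives $y$ with $\|y-y^*\|\le s/(25K)$. It also gives an element of $\partial F(y)$ of norm at most $K\sigma\|y-y'\|\le2\sigma s/25$. Finally, $\|y-\tilde y\|\ge24s/25$.
\end{proof}

\subsection{Nonconvex-Strongly Concave Setting}\label{sec:sc}

Throughout this subsection, Assumptions \ref{A1} and \ref{A2} hold and the problem is in normal form. We first estimate the progress of the inner loop of Algorithm \ref{alg1}. For $z=(v,y)\in\R^n\times\Y$, define
\[
\cD(z)=\min_u\{\Lambda(u,y)+\sigma\ip{v}{u}\}-\tfrac\sigma2\|v\|^2,\qquad
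\mathcal E=-\cD(z_T)+\frac{\|w_T\|^2}{6\sigma}.
\]

\begin{lemma}\label{lem:inner}
After Step 2 of Algorithm \ref{alg1}, every $y\in\Y$ satisfies
\[
\sum_{t=1}^T\omega_t\big[\Lambda(u_t,y_t)+\ip{w_t^y}{y-y_t}\big]\le-\mathcal E+\frac\mu{2\theta}\|y-\bar y\|^2 .
\]
\end{lemma}

The quantity $\mathcal E$ controls both the decrease of the potential and the KKT residuals. This gives the basic recursion.

\begin{lemma}\label{lem:alg1}
If Algorithm \ref{alg1} stops, it returns an $(\varepsilon,\delta)$-KKT point. Otherwise Step 4 produces a state with $J^+\le J-\varepsilon^2/(256\chi_AL)$.
\end{lemma}

For Algorithm \ref{alg2}, the decrease does not depend on the constraint.

\begin{lemma}\label{lem:alg2}
If Algorithm \ref{alg2} stops, it returns an $(\varepsilon,\delta)$-KKT point. Every update in Step 2 or Step 5 produces a state with $J^+\le J-\eta^2/(8\kappa L)$. The loop in Step 3 is executed $\cO(\chi_AN)$ times over the whole run.
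\end{lemma}

\begin{theorem}\label{thm:sc}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that the problem is in normal form. Let $\varepsilon,\delta>0$. Run Algorithm \ref{alg1} if $\chi_A\le\kappa$, and Algorithm \ref{alg2} otherwise. Then an $(\varepsilon,\delta)$-KKT point of \eqref{P} is returned after
\begin{align*}
&\cO\big(N\sqrt{\kappa\min\{\kappa,\chi_A\}}\big)&&\text{evaluations of }\nabla f,\\
&\cO(N\chi_A)&&\text{products with }A\text{ and }A^\top,\\
&\cO\big(N(\chi_A+\chi_B\sqrt{\kappa\chi_A})\log(2\chi_B)\big)&&\text{products with }B\text{ and }B^\top\text{ and proximal steps}.
\end{align*}
\end{theorem}

\begin{remark}
Put $\bar\chi=\max\{\chi_A,\chi_B\}$. An optimal uncoupled method, applied to \eqref{D} with the constraint multiplied by $\varepsilon/\delta$, has the bound $\cO(N\sqrt\kappa\,\bar\chi^{3/2})$ for each kind of operation. Theorem \ref{thm:sc} improves the gradient count by a factor of at least $\bar\chi$. The other two counts are no larger, apart from the factor $\log(2\chi_B)$. At $\delta=\varepsilon$, the gradient count is $\cO(\sqrt\kappa\,\varepsilon^{-2})$, and the number of products with $A$ does not depend on $\kappa$.
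\end{remark}

We now remove Assumption \ref{A2}. Choose $z^\circ=(x^\circ,y^\circ)\in\ri(\X\times\Y)$ and $0<r_0\le R_0$ with the following properties. The sets $\X$ and $\Y$ contain the balls of radius $r_0$ around $x^\circ$ and $y^\circ$ in their affine hulls, and $\X\times\Y$ lies within distance $R_0$ of $z^\circ$. Such a choice always exists and depends only on $\X$ and $\Y$.

\begin{proposition}\label{prop}
Suppose that the problem is in normal form and that only Assumption \ref{A1} holds. If $\chi_A=1$, Theorem \ref{thm:sc} holds unchanged. In general, for $\varepsilon\le LR_0$, its bounds are attained with $L$ replaced by $LR_0/r_0$ and $\Delta$ by $\Delta+2\varepsilon R_0$. In both cases $\nabla f$ is evaluated only on $\X\times\Y$.
\end{proposition}

\subsection{Nonconvex-Concave Setting}\label{sec:c}

Now $f(x,\cdot)$ is only concave and $g$ is only convex.

\begin{theorem}\label{thm:c}
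Suppose that Assumptions \ref{A1} and \ref{A2} hold, that $\Y$ has diameter at most $D$, and that $0<\varepsilon\le LD$ and $\delta>0$. Then an $(\varepsilon,\delta)$-KKT point of \eqref{P} can be computed within the three bounds of Theorem \ref{thm:sc}, where now
\[
\kappa=\frac{LD}\varepsilon,\qquad N=1+\frac{L(\Delta+\varepsilon D)}{\varepsilon^2}.
\]
In particular, if $\varepsilon D\le\Delta$, the number of gradient evaluations is
\[
\cO\left(\min\left\{\frac{L^{3/2}D^{1/2}\Delta}{\varepsilon^{5/2}}+\frac{L\Delta\sqrt{D\|A\|}}{\varepsilon^2\sqrt\delta},\ \ \frac{L^2D\Delta}{\varepsilon^3}\right\}\right).
\]
Assumption \ref{A2} can be removed as in Proposition \ref{prop}.
\end{theorem}

\begin{remark}
All the rates in the last row of Table \ref{tab} therefore hold under the hypotheses of \cite{ZXD}. At $\delta=\varepsilon$, Theorem \ref{thm:c} uses $\cO(\varepsilon^{-5/2})$ gradients and only $\cO(\varepsilon^{-2})$ products with $A$.
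\end{remark}

The next result covers $\delta=0$. It counts gradients only, and assumes that auxiliary problems not involving $f$ are solved exactly. These problems may be nonconvex in part (a) and are convex in part (b).

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:sc} or \ref{thm:c}, suppose that $c-Ax\in\ri(B\Y)$ for all $x\in\X$.
\begin{enumerate}
\item[(a)] An $(\varepsilon,0)$-KKT point is obtained from $\cO(\kappa N)$ gradients.
\item[(b)] Let $\alpha\ge L$, $\beta>0$ and $\varepsilon\le LR_0/2$. A point of $\X\times\Y\times\R^p$ with $Ax+By=c$ and $\|\nabla G^{\alpha,\beta}\|\le8\varepsilon$ is obtained from $C\sqrt\kappa\,\varepsilon^{-2}$ gradients. The constant $C$ depends only on $\alpha,L,\X,\Y$ and on bounds for $|f|,|h|,|g|$ on these sets.
\end{enumerate}
\end{corollary}

\section{Lower Complexity Bounds}\label{sec:low}

We give an algorithm all the data of \eqref{P} except $f$, and allow it randomization and unlimited computation. A query at a point of $\X_r\times\Y_r$ returns the value and the gradient of $f$.

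\begin{theorem}\label{thm:lb}
There are absolute constants $c_1,C_1>0$ with the following property. Let $L,\bar\Delta,\bar a,\varepsilon,\kappa>0$ and $\delta\ge0$ satisfy
\[
\kappa\ge C_1,\qquad \frac{L\bar\Delta}{\varepsilon^2}\ge C_1\kappa,\qquad \chi:=\frac{\bar a\varepsilon}{L\delta}\in[1,\infty].
\]
Then there are $\X,\Y,A,B$ and a random function $f$ for which the following holds, with $h=g=0$ and $c=0$.
\begin{enumerate}
\item[(a)] $\|A\|=\bar a$, $\|B\|\le\sqrt2\,\bar a$, and $\Y$ has diameter at most $\kappa\varepsilon/L$. Every realization of $f$ is $(L/\kappa)$-strongly concave in $y$, satisfies Assumptions \ref{A1} and \ref{A2}, and has $\Delta\le\bar\Delta$ at the initial point $(0,0,0)$.
\item[(b)] Any algorithm that makes at most $c_1L\bar\Delta\varepsilon^{-2}\sqrt{\kappa\min\{\kappa,\chi\}}$ queries outputs an $(\varepsilon,\delta)$-KKT point with probability less than $1/2$.
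\end{enumerate}
\end{theorem}

\begin{remark}
The choice $\kappa=L/\mu$ matches the gradient bound of Theorem \ref{thm:sc}, and the choice $\kappa=LD/\varepsilon$ matches that of Theorem \ref{thm:c}. This proves \eqref{law}. For $\chi<1$ our upper bound is $\cO(\sqrt\kappa N)$, the order known to be optimal without constraints \cite{PZL,ZXS}. The theorem concerns Definition \ref{def}, so it does not conflict with Corollary \ref{cor}(b), which uses a weaker measure.
\end{remark}

\section{Conclusions}\label{sec:con}

We have determined the gradient complexity of minimax games with coupled linear constraints as a function of both tolerances. Tightening the feasibility tolerance first costs a factor $\sqrt{\varepsilon/\delta}$. Once $\delta$ reaches the order $\varepsilon/\kappa$, it costs no further gradients. In the concave setting, the complexity thus moves from $\varepsilon^{-5/2}$ at $\delta=\varepsilon$ to $\varepsilon^{-3}$ for all $\delta\le\varepsilon^2$.

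Unlike PDAPG, our algorithms have nested loops, and we have not tested them numerically. We also do not prove that the numbers of matrix products are optimal. Settling this, and attaining \eqref{law} with a single loop, remain open.

\section{Appendix}

\subsection{The Proofs of Lemmas and Theorems in Section \ref{sec:sc}}

\begin{proof}[The proof of Lemma \ref{lem:inner}]
The optimality condition for $u_t$ and the definition of $v_t$ give
\begin{equation}\label{optu}
-d_t^x-\sigma v_t=-\tilde d^x_t-\tfrac\sigma2(u_t+\tilde v_t)\in\partial R(u_t).
\end{equation}
So $u_t$ attains the minimum in $\cD(z_t)$. The concave function $(v,y)\mapsto\Lambda(u_t,y)+\sigma\ip{v}{u_t}-\frac\sigma2\|v\|^2$ majorizes $\cD$, equals it at $z_t$, and has the supergradient $w_t$ there. Hence
\begin{equation}\label{super}
\cD(z)\le\cD(z_t)+\ip{w_t}{z-z_t}\qquad\text{for all }z\in\R^n\times\Y .
\end{equation}

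Put $s=\|z_t-\tilde z_t\|$ and $s'=\|d_t-\tilde d_t\|$. Since $(u_t,y_t)\in U\times\Y$ and projections are nonexpansive, $s'\le L\|(u_t-\tilde v_t,y_t-\tilde y_t)\|$. Also
\[
u_t-\tilde v_t=2(v_t-\tilde v_t)+2(d^x_t-\tilde d_t^x)/\sigma .
\]
Thus $s'\le2Ls+s'/6$, that is, $s'\le12Ls/5$. The two blocks of $w_t-\sigma(z_t-\tilde z_t)$ are
\[
2(d^x_t-\tilde d^x_t)\qquad\text{and}\qquad(d_t^y-\tilde d_t^y)-[q_t-\tilde d^y_t+\sigma(y_t-\tilde y_t)].
\]
Its norm is therefore at most $2s'+Ls\le\sigma s/2$. In particular $\|w_t\|\le3\sigma s/2$. Expanding the squared norm yields
\begin{equation}\label{hpe}
\ip{w_t}{z_t-\tilde z_t}\ge\frac{\|w_t\|^2}{2\sigma}+\frac{3\sigma s^2}8\ge\frac{2\|w_t\|^2}{3\sigma}.
\end{equation}

Let $a_t=t/2$ and $b_t=t(t+1)/4$. Then $b_t=b_{t-1}+a_t$, $a_t^2\le b_t$ and $b_t\tilde z_t=b_{t-1}z_{t-1}+a_t\hat z_{t-1}$. We use \eqref{super} at $z_{t-1}$, and then \eqref{hpe} and the update of $\hat z_t$:
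\begin{align*}
&b_{t-1}\cD(z_{t-1})+a_t[\cD(z_t)+\ip{w_t}{z-z_t}]\\
&\quad\le b_t\cD(z_t)+b_t\ip{w_t}{\tilde z_t-z_t}+a_t\ip{w_t}{z-\hat z_{t-1}}\\
&\quad\le b_t\cD(z_t)-\frac{b_t\|w_t\|^2}{6\sigma}+\frac\sigma2\big(\|z-\hat z_{t-1}\|^2-\|z-\hat z_t\|^2\big).
\end{align*}
Sum over $t$ and divide by $b_T$. Since $\omega_t=a_t/b_T$, we obtain
\[
\sum_t\omega_t[\cD(z_t)+\ip{w_t}{z-z_t}]\le-\mathcal E+\frac\sigma{2b_T}\|z-\hat z_0\|^2 .
\]
For $z=(0,y)$, the bracket equals $\Lambda(u_t,y_t)+\ip{w^y_t}{y-y_t}+\frac\sigma2\|v_t\|^2$. The claim follows because $b_T\ge12\theta\kappa$.
\end{proof}

\begin{proof}[The proof of Lemma \ref{lem:alg1}]
Write $\rho_t=\rho(y_t)$, $\bar u=\sum_t\omega_tu_t$ and $\bar\rho=\sum_t\omega_t\rho_t$. The choice of $\theta$ gives
\begin{equation}\label{theta}
\theta\|A\|\le L\delta/\varepsilon=\sqrt{L/\gamma}.
\end{equation}

\emph{The stopping test.} If $\|u_T\|<r$, then $\partial R(u_T)=\partial\bar h(\check x)-A^\top\lambda+2Lu_T$. So \eqref{optu} gives $e^x\in\nabla_x\cL(\check x,y_T,\check\lambda)+\partial\bar h(\check x)$. The inclusion $q_T\in\partial Q(y_T)$ says that $\theta q_T+(1-\theta)\pi\in\partial\bar g(y_T)+B^\top\check\lambda$. So $e^y\in\nabla_y\cL(\check x,y_T,\check\lambda)-\partial\bar g(y_T)$. This proves the first claim.

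\emph{Descent.} We have $x^+=\frac12x+\frac12\sum_t\omega_t(x+\theta u_t)\in\X$. By Lemma \ref{lem:state}(c), Step 4 produces a state. Fix $y\in\Y$. The function $Q-\frac\gamma2\|\rho(\cdot)\|^2$ is convex, so
\[
Q(y_t)+\ip{q_t}{y-y_t}\le\ell(y)+\theta^{-1}[J-M(y)]+\gamma\ip{\rho_t}{\rho(y)}-\tfrac\gamma2\|\rho_t\|^2 .
\]
Let $C_t=\Lambda(u_t,y_t)+\ip{w_t^y}{y-y_t}$ and
\[
I_t=\ell_{u_t,y_t}(y)-\ell(y)+\theta^{-1}[h(x+\theta u_t)-h(x)]-\ip{\lambda}{Au_t}-\gamma\ip{\rho_t}{\rho(y)} .
\]
The preceding inequality is equivalent to
\begin{equation}\label{cut}
I_t+\tfrac L2\|u_t\|^2+\tfrac\gamma2\|\rho_t\|^2\le C_t+\theta^{-1}[J-M(y)].
\end{equation}
On the other hand, expanding $M^+$ and using the convexity of $h$ gives
\[
M^+(y)-M(y)\le\tau\sum_t\omega_tI_t-\tau^2\gamma\ip{\bar\rho}{A\bar u}.
\]
By \eqref{theta}, the last term is at most $\tau\sqrt{L\gamma}\|\bar\rho\|\|\bar u\|\le\tau\sum_t\omega_t(\frac L2\|u_t\|^2+\frac\gamma2\|\rho_t\|^2)$. Now \eqref{cut}, $\tau=\theta/2$, Lemma \ref{lem:state}(a) and Lemma \ref{lem:inner} imply
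\[
M^+(y)-J\le\tfrac12[M(y)-J]+\tau\sum_t\omega_tC_t\le-\tfrac\mu4\|y-\bar y\|^2-\tau\mathcal E+\tfrac\mu4\|y-\bar y\|^2 .
\]
Therefore $J^+\le J-\tau\mathcal E$.

\emph{A small $\mathcal E$ forces termination.} The point $u_T$ minimizes the $L$-strongly convex function $\Lambda(\cdot,y_T)+\sigma\ip{v_T}{\cdot}$. Comparing it with $u=0$ and using $M\le J$, we get
\[
\mathcal E\ge[\ell(y_T)-f(x,y_T)]+\frac\gamma2\|\rho_T\|^2+\frac L2\|u_T\|^2+\frac\sigma2\|v_T\|^2+\frac{\|w_T\|^2}{6\sigma}.
\]
All five terms are nonnegative. Let $\eta_0=\varepsilon/8$ and suppose that $\mathcal E<\eta_0^2/(2L)$. With Lemma \ref{lem:state}(b) for the first term, we obtain
\[
\|\nabla_yf(x,y_T)-\pi\|<\eta_0,\quad\|\rho_T\|<\frac{\eta_0\delta}\varepsilon,\quad L\|u_T\|<\eta_0,\quad\sigma\|v_T\|<4\eta_0,\quad\|w_T\|<6\eta_0 .
\]
In particular $\|u_T\|<r$. By \eqref{theta}, $\theta\gamma\|A^\top\rho_T\|\le\eta_0$, and so $\|e^x\|\le(1+4+2+1)\eta_0=\varepsilon$. Next,
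\[
e^y=\theta[\nabla_yf(\check x,y_T)-d_T^y+w_T^y]+(1-\theta)[\nabla_yf(\check x,y_T)-\pi],
\]
so $\|e^y\|\le7\theta\eta_0+2(1-\theta)\eta_0\le\varepsilon$. Finally, $\|A\check x+By_T-c\|=\|\rho_T+\theta Au_T\|\le2\eta_0\delta/\varepsilon\le\delta$. Thus the algorithm stops.

If it does not stop, then $J-J^+\ge\tau\eta_0^2/(2L)=\varepsilon^2/(256\chi_AL)$.
\end{proof}

\begin{proof}[The proof of Lemma \ref{lem:alg2}]
\emph{Step 2.} The update gives a state by Lemma \ref{lem:state}(c). Parts (a) and (b) of that lemma give
\[
M^+(y)\le J-\frac\mu2\|y-\bar y\|^2-\frac{\tau\eta\|e\|}{2L}+\tau\ip{e}{y-\bar y}
\le J-\frac{\tau\eta\|e\|}{2L}+\frac{\tau^2\|e\|^2}{2\mu}=J-\frac{\eta^2}{8\kappa L}.
\]

\emph{Step 5.} From now on $\|e\|\le\eta$. Consider the update of Step 5 for an arbitrary $(x',\lambda')\in\X\times\R^p$, with maximizer $y'$. Put $s=\|x'-x\|$. Either $x+u=x'$ or $\|u\|=\eta/L\le r$. So $x+u\in\X_r$, and Lemma \ref{lem:state}(c) shows that the update gives a state. We have
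\begin{align*}
\ell_{u,\bar y}(\bar y)-\ell(\bar y)&\le\ip{\nabla_xf(x,\bar y)}{u}+L\|u\|^2,\\
\tau L\|u\|^2&\le\eta s+Ls^2,\\
\tau\|\nabla\ell_{u,\bar y}-\pi\|&\le\tau\eta+Ls\le2Ls .
\end{align*}
Young's inequality and $\kappa\ge1$ then give
\begin{align*}
\ell^+(y)-\ell(y)-\ip{\nabla_xf(x,\bar y)}{x'-x}&\le\eta s+Ls^2+2Ls\|y-\bar y\|\\
&\le\frac{\eta^2}{4\kappa L}+10\kappa Ls^2+\frac\mu8\|y-\bar y\|^2 .
\end{align*}
Hence $M^+(y)\le\mathcal S(x',\lambda',y)-\kappa Ls^2-\frac\mu8\|y-\bar y\|^2+\frac{\eta^2}{4\kappa L}$. Moreover, $\mathcal S(x',\lambda',y)\le\Psi(x',\lambda')-\frac\mu4\|y-y'\|^2$ and $\frac14\|y-y'\|^2+\frac18\|y-\bar y\|^2\ge\frac1{12}\|y'-\bar y\|^2$. We conclude that
\begin{equation}\label{key}
J^+\le\Psi(x',\lambda')-\kappa Ls^2-\frac\mu{12}\|y'-\bar y\|^2+\frac{\eta^2}{4\kappa L}.
\end{equation}
This has two consequences. First, $\Psi\ge\Phi^*-\eta^2/(4\kappa L)$ everywhere. Second, if the test in Step 4 fails, then $J^+\le\Psi(x',\lambda')-\eta^2/(2\kappa L)$.

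\emph{Step 3.} By Lemma \ref{lem:state}(a), $\Psi(x,\lambda)=J$. The definition of $x^j$ and the convexity of $\Psi(x^j,\cdot)$ imply
\[
\Psi(x^j,\lambda^j)\le\Psi(x^{j-1},\lambda^{j-1})-\tfrac12\sigma_x\|x^j-x^{j-1}\|^2-\tfrac{11}{12}\sigma_\lambda\|\lambda^j-\lambda^{j-1}\|^2 .
\]
Every pass except the last thus decreases $\Psi$ by at least $\eta^2/(8\chi_AL)$. The loop is therefore finite and ends with $\Psi(x',\lambda')\le J$. This proves the stated decrease in Step 5, and shows that Step 3 is entered $\cO(\kappa N)$ times. By the two consequences of \eqref{key}, the differences $J-\Psi(x',\lambda')$ sum to at most $\Delta+\eta^2/(4\kappa L)$ over the run. The total number of passes is $\cO(\kappa N+\chi_AN)=\cO(\chi_AN)$.

\emph{Step 4.} In the last pass, $\sigma_x\|x^j-x^{j-1}\|\le\eta/2$ and $\|\lambda^j-\lambda^{j-1}\|\le\eta\varepsilon/(2\chi_AL\delta)$. It follows that
\[
\|Ax'+By'-c\|\le\tfrac{13}{12}\sigma_\lambda\|\lambda^j-\lambda^{j-1}\|\le\delta,\qquad\|A^\top(\lambda^j-\lambda^{j-1})\|\le\eta/2 .
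\]
The optimality conditions for $x^j$ and $y'$ now give
\begin{gather*}
\dist\big(0,\ \partial\bar h(x')+\nabla_xf(x,\bar y)+22\kappa L(x'-x)-A^\top\lambda'\big)\le\eta,\\
\pi+\tfrac\mu2(y'-\bar y)-B^\top\lambda'\in\partial\bar g(y').
\end{gather*}
If the test in Step 4 succeeds, then $\|\nabla f(x',y')-\nabla f(x,\bar y)\|\le4\eta$. The residual in $x$ is then at most $(1+22+4)\eta=\varepsilon$. The residual in $y$ is at most $(1+\frac32+4)\eta\le\varepsilon$.
\end{proof}

\begin{proof}[The proof of Theorem \ref{thm:sc}]
The potential starts at $\Phi^*+\Delta$ and never falls below $\Phi^*$.

Let $\chi_A\le\kappa$. By Lemma \ref{lem:alg1}, there are $\cO(\chi_AN)$ outer iterations. Each uses $\cO(1)$ products with $A,A^\top$ and $2T+1=\cO(\sqrt{\kappa/\chi_A})$ gradients. The function $Q$ is the sum of $\bar g/\theta$ and a convex quadratic with Hessian $\gamma B^\top B$. So Lemma \ref{lem:rel}, with $K\le1+\chi_B^2/12$, computes each $y_t$ in $\cO(\chi_B\log(2\chi_B))$ steps. The three bounds follow.

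Let $\chi_A>\kappa$. By Lemma \ref{lem:alg2}, there are $\cO(\kappa N)$ updates, each using at most two gradients, and $\cO(\chi_AN)$ passes. A pass uses $\cO(1)$ products with $A,A^\top$. It calls Lemma \ref{lem:rel} once, with
\[
K=1+\frac{2\|B\|^2}{\mu\sigma_\lambda}\le1+\frac{2\kappa\chi_B^2}{\chi_A}\le3\chi_B^2 .
\]
Each gradient of $\Psi(x^j,\cdot)$ takes one proximal step and one product with each of $B$ and $B^\top$. Since $\chi_A\sqrt K=\cO(\chi_A+\chi_B\sqrt{\kappa\chi_A})$, the three bounds follow again.
\end{proof}

\begin{proof}[The proof of Proposition \ref{prop}]
If $\chi_A=1$, we run Algorithm \ref{alg1} with $\theta=1$. Then $x+U\subset\X$, so all gradients are evaluated on $\X\times\Y$. Define states by requiring $\ell\ge f(x,\cdot)$ only on $\Y$. The proofs are unchanged, because Lemma \ref{lem:state}(b) was used only to bound a term multiplied by $1-\theta$.

In general, let $\Pi$ be the orthogonal projector onto the subspace parallel to $\X\times\Y$. Put $t=\varepsilon/(2LR_0)\le1/2$ and
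\[
\tilde f(z)=(1-t)^{-1}f\big(z^\circ+(1-t)\Pi(z-z^\circ)\big).
\]
Let $z=z'+w$, where $z'\in\X\times\Y$ and both blocks of $w$ have norm at most $tr_0$. The argument of $f$ is then $(1-t)z'+t[z^\circ+(1-t)\Pi w/t]$, which lies in $\X\times\Y$. So $\tilde f$ satisfies Assumption \ref{A2} with tolerance $\varepsilon/2$ and Lipschitz constant $LR_0/r_0$.

On $\X\times\Y$ we have $\|\nabla\tilde f-\Pi\nabla f\|\le LtR_0=\varepsilon/2$. The sets $\partial\bar h(x)\times\partial\bar g(y)$ are invariant under translation by $\ker\Pi$. Hence an $(\varepsilon/2,\delta)$-KKT point for $\tilde f$ is an $(\varepsilon,\delta)$-KKT point for $f$. Finally, the oscillation of $\tilde f-f$ on $\X\times\Y$ is at most $\varepsilon R_0$, and so is the change in the linear term of $\ell_1$ on $\Y$. Thus $\Delta$ increases by at most $2\varepsilon R_0$. Apply Theorem \ref{thm:sc} to $\tilde f$.
\end{proof}

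\subsection{The Proofs of Theorems and Corollaries in Section \ref{sec:c}}

\begin{proof}[The proof of Theorem \ref{thm:c}]
Let $y_1$ be the initial point and $\mu=\varepsilon/(2D)$. Replace $g$ by $g+\frac\mu2\|\cdot-y_1\|^2$. The new problem is in normal form, with condition number $2LD/\varepsilon$. The value $J_1$ does not increase, and $\Phi^*$ decreases by at most $\varepsilon D/4$. The residual in $y$ changes by at most $\mu D=\varepsilon/2$. Apply Theorem \ref{thm:sc}, or Proposition \ref{prop}, with the tolerances $(\varepsilon/2,\delta)$.
\end{proof}

\begin{proof}[The proof of Corollary \ref{cor}]
By the preceding reduction, it suffices to consider the normal form.

(a) The function $\Psi$ depends on $\lambda'$ only through its projection onto the subspace parallel to $B\Y$. The set $c-A\X$ is a compact subset of $\ri(B\Y)$, so $\Psi$ is coercive on that subspace, uniformly in $x'\in\X$. Thus $\Psi$ has a minimizer $(x',\lambda')$. Use it in place of the loop in Step 3 of Algorithm \ref{alg2}. It satisfies $\Psi(x',\lambda')\le J$, $\nabla_\lambda\Psi=0$ and $0\in\partial_x\Psi$. The proof of Lemma \ref{lem:alg2} then gives the claim.

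(b) Put $t=\varepsilon/(\alpha R_0)\le1/2$ and $\mathsf T(x)=x^\circ+(1-t)(x-x^\circ)$. Choose $s\ge1$ so large that $\mu\|x\|/s\le\varepsilon$ and $\mu\|x\|^2/s^2\le1$ on $\X$. Consider the following game with the same $f$. The first player chooses $\tilde x\in\mathsf T(\X)$ and has the regularizer $(1-t)h(\mathsf T^{-1}\tilde x)$. The second player chooses $(y,v)$ in
\[
\{(y,v):\ y\in\Y,\ sv\in\X,\ sAv+By=c\}
\]
and has the regularizer $g(y)+\frac\mu2\|v\|^2$. The coupled constraint is $\tilde x-sv=0$.

This game is in normal form and satisfies Assumptions \ref{A1} and \ref{A2}. With zero initial multiplier, its gap is bounded in terms of the quantities listed in the statement. Apply Theorem \ref{thm:sc} with the tolerances $(\varepsilon,tr_0/2)$. Here $\chi_A=2\alpha R_0/(Lr_0)$, which gives the stated count.

Let $(\mathsf Tx',(y,v),\nu)$ be the output, and put $x=sv$. Then $Ax+By=c$. Since $\|x-\mathsf Tx'\|\le tr_0/2$, we have $x\in\ri\X$, $L\|x-\mathsf Tx'\|\le\varepsilon/2$ and $\alpha\|x-x'\|\le3\varepsilon/2$. By hypothesis, the original constraint has a solution in $\ri\X\times\ri\Y$, so the sum rule for normal cones applies to the second player's set. It gives $\lambda$ and a normal vector $w$ to $\X$ at $x$ with
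\[
\dist\big(0,\nabla_yf(\mathsf Tx',y)-B^\top\lambda-\partial\bar g(y)\big)\le\varepsilon,\qquad\|s(\nu-A^\top\lambda-w)-\mu v\|\le\varepsilon .
\]
In addition, $\|\nabla_xf(\mathsf Tx',y)-\nu+\zeta\|\le\varepsilon$ for some $\zeta\in\partial\bar h(x')$.

As $x\in\ri\X$, the vector $w$ is orthogonal to the affine hull of $\X$. Hence $\zeta-w\in\partial\bar h(x')$, and $\|\nabla_x\cL(x,y,\lambda)+\zeta-w\|\le4\varepsilon$. By \eqref{gm}, the three blocks of $\nabla G^{\alpha,\beta}(x,y,\lambda)$ have norms at most $7\varepsilon$, $2\varepsilon$ and $0$.
\end{proof}

\subsection{The Proof of the Theorem in Section \ref{sec:low}}

The notation introduced in this subsection is local to it. We build a normalized instance, locate its KKT points, and then hide and rescale it.

\paragraph{The instance.}
Fix positive integers $q,d,E$, and put
\[
S=qd,\qquad K=S^2,\qquad T=E\big(K(2d+1)+1\big).
\]
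Let $n_0>T$. The first player chooses $x=(a,\xi,s)$. The second player chooses $(y,z)$, where $y=(y',y'')$. All six blocks lie in $\R^{n_0}$. The sets and the constraint are
\begin{align*}
\X&=\big\{a\in[0,1/q]^{n_0}:\textstyle\sum_ia_i\le2K/q\big\}\times\big\{(\xi,s)\in[0,5S]^{n_0}\times[0,3S]^{n_0}:\|(\xi,s)\|\le10S\sqrt T\big\},\\
\Y&=\big\{y\in[0,2\sqrt d\,]^{2n_0}:\|y\|\le4dS\big\}\times\big\{z\ge0:\|z\|\le8dS\big\},
\end{align*}
\begin{equation}\label{hardcon}
qa+qz-y'/\sqrt d=0 .
\end{equation}

The objective uses a few coordinates, arranged in $E$ \emph{epochs} of $K$ \emph{stages}. Stage $k=(e,j)$ occupies the $2d+1$ consecutive \emph{positions}
\[
(a_k,y_{k,0}),\ \xi_{k,1},\ y_{k,1},\ \dots,\ \xi_{k,d},\ y_{k,d}.
\]
Epoch $e$ lists the stages $(e,1),\dots,(e,K)$ and then one position $s_e$. This makes $T$ positions in total. An injection $\varpi:\{1,\dots,T\}\to\{1,\dots,n_0\}$ assigns to each position an index within the appropriate block. The variables $a_k$, $y_{k,0}$, $z_k$ and $\lambda_k$ share one index. The variable $y_{k,0}$ lies in $y'$, and $y_{k,i}$ lies in $y''$ for $i\ge1$.

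Let $\varphi$ be a nondecreasing $C^2$ function with $\varphi'\le2$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. With the conventions $s_0=3S$ and $a_{e,K+1}=s_e$, define
\begin{gather*}
\Gamma_e=\varphi(s_{e-1}/S)\big(1-\varphi(s_e/S)\big),\qquad W_e=a_{e,1}+\sum_{j=1}^Ka_{e,j+1}\,y_{(e,j),d}/\sqrt d,\\
f_0=\sum_k\sum_{i=1}^d\xi_{k,i}(y_{k,i}-y_{k,i-1})-\sum_{e=1}^E\Big[\Gamma_eW_e+17dS\,(1+s_{e-1}/S)(s_e/S-1)_+^2\Big].
\end{gather*}
Informally, a move of length $1/q$ in $a_k$ lifts $y_{k,0}$ to $\sqrt d$ through \eqref{hardcon}. The variables $\xi_{k,i}$ pass this level along the stage, and $y_{k,d}$ triggers the next stage. The gates $\Gamma_e$ switch off finished epochs, so that a small set $\Y$ suffices.

On $\X\times\Y$ we have $0\le W_e\le2K/q+6S\le8dS$. Given $x\in\X$, take $y'=q\sqrt d\,a$ and $y_{k,i}=y_{k,0}$, and set the other coordinates of $(y,z)$ to zero. Then $\|y\|^2\le2Kd(d+1)\le4d^2S^2$, so this point is feasible. The first sum in $f_0$ vanishes there. Therefore the inner problem is always feasible, and its value is at least
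\begin{equation}\label{gap}
-(8+17\cdot16)EdS=-280EdS .
\end{equation}

\begin{lemma}\label{lem:hard}
Let $\epsilon=1/100$. Every $(\epsilon,\epsilon)$-KKT point of the instance with objective $f_0$ has $s_E\ge2S$.
\end{lemma}

\begin{proof}
\emph{The KKT inequalities.} Each factor of $\X$ and $\Y$ is a polyhedron, possibly intersected with a ball whose center lies in that polyhedron. So the normal cones of the constraints add.

Approximate feasibility gives $\|z\|\le4dS+\epsilon$, so the ball for $z$ is inactive. Suppose that the ball for $(\xi,s)$ is active, with normal vector $t'(\xi,s)$. The coordinates used by $f_0$ have norm at most $5S\sqrt T$, so the unused ones have at least that norm. At a positive unused coordinate, the residual is at least $t'$ times the coordinate. Hence the restriction of $t'(\xi,s)$ to the used coordinates has norm at most $\epsilon$. We absorb it into the residual.

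Let $\beta\ge0$ be the multiplier of $\sum_ia_i\le2K/q$, and let $ty$ with $t\ge0$ be the normal vector to the ball for $y$. For a stage $k=(e,j)$, put
\[
\xi_{k,0}:=\lambda_k/\sqrt d,\qquad\xi_{k,d+1}:=\Gamma_ea_{e,j+1}/\sqrt d\in[0,3S].
\]
Then $\partial\cL/\partial y_{k,i}=\xi_{k,i}-\xi_{k,i+1}$ for $0\le i\le d$. We regard each unused index $k$ of $(a,y',z)$ as a stage of length zero that belongs to no epoch. For such a stage, $\xi_{k,0}:=\lambda_k/\sqrt d$ and $\xi_{k,1}:=0$.

Let $r(\cdot)$ denote the absolute residual of a coordinate, and $r^c_k$ that of constraint $k$. The residuals of $a$ and of the used coordinates of $(\xi,s)$ have norm at most $2\epsilon$. Those of $(y,z)$ have norm at most $\epsilon$, and $\|r^c\|\le\epsilon$. We have
\begin{align}
&y_{k,i}-y_{k,i-1}\le r(\xi_{k,i})\ \text{ if }\xi_{k,i}>0,&&y_{k,i}-y_{k,i-1}\ge-r(\xi_{k,i})\ \text{ if }\xi_{k,i}<5S,\label{Kxi}\\
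&q\lambda_k\le r(z_k)\ \text{ if }z_k>0,&&q\lambda_k\ge-r(z_k)\ \text{ always},\label{Kz}
\end{align}
where $1\le i\le d$. We also have
\begin{align}
\xi_{k,i}-\xi_{k,i+1}-ty_{k,i}\ &\begin{cases}\ge-r(y_{k,i})&\text{if }y_{k,i}>0,\\ \le r(y_{k,i})&\text{if }y_{k,i}<2\sqrt d,\end{cases}\label{Ky}\\
\frac{\partial f_0}{\partial a_k}-q\lambda_k+\beta\ &\begin{cases}\le2\epsilon&\text{if }a_k>0,\\ \ge-2\epsilon&\text{if }a_k<1/q.\end{cases}\label{Ka}
\end{align}
Finally, $\partial f_0/\partial s_e\ge-2\epsilon$ if $s_e<3S$. We assume that $s_E<2S$ and derive a contradiction.

\emph{Exactly one gate is open.} The only positive contribution to $\partial f_0/\partial s_e$ comes from differentiating $\Gamma_e$. It is at most $2W_e/S\le16d$, and it vanishes if $s_e\le2S$. If $s_e\ge2S$, or if $e<E$ and $s_{e+1}\ge2S$, then the terms with coefficient $17dS$ contribute at most $-17d$. In these cases $s_e=3S$.

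Let $e$ be the first index with $s_e<2S$. It follows that $s_{e'}=3S$ for $e'<e$, and that $s_{e'}<2S$ for $e'\ge e$. So $\Gamma_e=1$, and all other gates vanish.

\emph{The multiplier $t$ is small.} Define
\[
y^\circ_{k,i}=\sqrt d\,(qa_k+r^c_k)+\sum_{l=1}^ir(\xi_{k,l}),
\]
and let $y^\circ$ vanish on the unused coordinates of $y''$. By the Cauchy--Schwarz inequality and $\sum_k(qa_k)^2\le2K$,
\[
y^\circ_{k,i}\le(1+3\epsilon)\sqrt d<2\sqrt d,\qquad\|y^\circ\|\le\sqrt{d(d+1)}\,(\sqrt{2K}+3\epsilon)\le3dS .
\]
By \eqref{hardcon} and \eqref{Kxi},
\begin{equation}\label{comp}
z_k=0\ \Rightarrow\ y_{k,0}\le y^\circ_{k,0},\qquad\xi_{k,i}>0\ \Rightarrow\ y_{k,i}-y^\circ_{k,i}\le y_{k,i-1}-y^\circ_{k,i-1}\quad(1\le i\le d).
\end{equation}
Put $w=(y-y^\circ)_+$. The contribution of stage $k$ to $\ip{\nabla_y\cL}{w}$ is
\[
\xi_{k,0}w_{k,0}+\sum_{i=1}^d\xi_{k,i}(w_{k,i}-w_{k,i-1})-\xi_{k,d+1}w_{k,d},
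\]
with only the first term present for a stage of length zero. By \eqref{comp} and \eqref{Kz}, this is at most $r(z_k)w_{k,0}$. Hence $\ip{\nabla_y\cL}{w}\le\epsilon\|w\|$.

The vector $w$ is supported on positive coordinates of $y$. Stationarity therefore gives
\[
t\|w\|^2\le t\ip{y}{w}\le\ip{\nabla_y\cL}{w}+\epsilon\|w\|\le2\epsilon\|w\|.
\]
If $t>0$, then $\|y\|=4dS$, and $0\le y\le y^\circ+w$ implies $\|w\|\ge dS$. In all cases, $t\le2\epsilon/(dS)$.

\emph{The multiplier $\beta$ is small.} Suppose that $\beta>0$. Then at least $2K$ coordinates of $a$ are positive, and at least $K=S^2$ of them lie outside epoch $e$. Among these stages there is one, say $k$, with $\sum_ir(y_{k,i})^2\le\epsilon^2/S^2$. Since $\partial f_0/\partial a_k=0$, \eqref{Ka} gives $\beta\le q\lambda_k+2\epsilon$.

If $z_k>0$, then $q\lambda_k\le\epsilon$. Otherwise, let $i\ge0$ be the first index with $\xi_{k,i+1}=0$. It exists because $k$ is outside epoch $e$. By \eqref{comp}, $y_{k,l}\le y^\circ_{k,l}<2\sqrt d$ for $l\le i$. Summing \eqref{Ky} over these at most $2d$ indices gives
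\[
q\lambda_k=q\sqrt d\,\xi_{k,0}\le q\sqrt d\,\big(4d^{3/2}t+\sqrt{2d}\,\epsilon/S\big)\le(8+\sqrt2)\epsilon .
\]
In all cases, $\beta\le12\epsilon$.

\emph{Propagation through epoch $e$.} Let $k=(e,j)$ satisfy $\partial f_0/\partial a_k\le-1/2$. This holds for $j=1$. By \eqref{Kz},
\[
\partial f_0/\partial a_k-q\lambda_k+\beta\le-\tfrac12+13\epsilon<-2\epsilon .
\]
So \eqref{Ka} gives $a_k=1/q$, and \eqref{hardcon} gives $y_{k,0}\ge(1-\epsilon)\sqrt d$.

Let $i$ be the last index with $y_{k,i}\ge(1-\epsilon)\sqrt d$. For $i<l\le d$, \eqref{Ky} gives $\xi_{k,l}\le\xi_{k,l+1}+3\epsilon$. Hence $\xi_{k,l}\le3S+3\epsilon d<5S$. By \eqref{Kxi},
\[
y_{k,d}\ge y_{k,i}-\sum_{l>i}r(\xi_{k,l})\ge(1-3\epsilon)\sqrt d\ge\tfrac12\sqrt d .
\]
For $j<K$, this yields $\partial f_0/\partial a_{e,j+1}\le-1/2$. By induction, $y_{(e,K),d}\ge\frac12\sqrt d$. Since $s_e<2S$, it follows that $\partial f_0/\partial s_e\le-1/2$. This contradicts $\partial f_0/\partial s_e\ge-2\epsilon$.
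\end{proof}

\begin{proof}[The proof of Theorem \ref{thm:lb}]
\emph{Making small coordinates invisible.} Fix a compactly supported $C^2$ function $\zeta$ with $\zeta(u)=u$ on $[-1,1]$. Define $\omega$ by $\omega(0)=\omega'(0)=0$ and $\omega''=\|\zeta\|_\infty|\zeta''|$. Put
\[
b(u,v)=uv-\zeta(u)\zeta(v)-\omega(v),\qquad b_\eta(u,v)=\eta^2b(u/\eta,v/\eta).
\]
The function $b_\eta$ is concave in $v$ and vanishes on $[-\eta,\eta]^2$. Its Hessian is bounded by an absolute constant, and $\nabla b_\eta(u,v)=(v,u)+\cO(\eta)$.

In the first sum of $f_0$ and in each $-W_e$, replace every product $\pm uv$ of a coordinate $u$ of $x$ and a coordinate $v$ of $y$ by $b_\eta(\pm u,v)$. Call the result $f_\eta$. It is concave in $y$, because $\Gamma_e\ge0$. Let $\mathcal B$ be the box of the used coordinates, enlarged by $1$ on each side, and put $\epsilon_0=1/300$. Choose $\eta\in(0,1)$ so small that the values and gradients of $f_0$ and of each $W_e$ change by at most $\epsilon_0$ on $\mathcal B$. This choice does not depend on $n_0$ or $\varpi$. For $0<\mu_0\le\epsilon_0/(9dS)$, put
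\[
F=f_\eta-\tfrac{\mu_0}2\|(y,z)\|^2 .
\]

On $\mathcal B$, the value, gradient and Hessian of the modified $W_e$ have norms $\cO(S^2)$, $\cO(S)$ and $\cO(1)$, because its summands involve disjoint variables. The corresponding norms for $\Gamma_e$ are $\cO(1)$, $\cO(1/S)$ and $\cO(1/S^2)$. So their product has a Hessian of norm $\cO(1)$. The terms with coefficient $17dS$ have $\cO(d/S)$-Lipschitz gradients, and $d\le S$. Each variable occurs in a bounded number of these terms and of the terms of the first sum. Hence $\nabla F$ is $L_0$-Lipschitz on $\X_1\times\Y_1$, for an absolute constant $L_0\ge1$.

On $\Y$ we have $\|(y,z)\|\le9dS$. As $\Y$ lies in the nonnegative orthant, its diameter is at most $13dS$. Moreover, $\|\nabla F-\nabla f_0\|\le2\epsilon_0$ and $|F-f_0|\le dS$ on $\X\times\Y$. By Lemma \ref{lem:hard}, every $(\epsilon_0,\epsilon_0)$-KKT point for $F$ has $s_E\ge2S$. At the origin, $F$ and its gradient in $(y,z)$ vanish. So $J_1=0$, and \eqref{gap} gives $\Delta\le300EdS$.

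\emph{Hiding the chain.} Let $F^{(j)}$ be obtained from $F$ by setting the variables at positions greater than $j$ to zero inside $f_\eta$. It depends on $\varpi$ only through $\varpi(1),\dots,\varpi(j)$. We claim that $F=F^{(j)}$ near any point at which all variables at positions $\ge j$ have absolute value less than $\eta$. Indeed, consider a term that contains a variable at a position greater than $j$.
\begin{itemize}
\item A factor $b_\eta$ joins consecutive positions. If it contains such a variable, both of its arguments are small, and it vanishes.
\item If the variable is $a_{e,1}$, then $s_{e-1}$ is small, and $\Gamma_ea_{e,1}=0$.
\item The gates are constant in any $s_e$ with $|s_e|<\eta$.
\item If $(1+s_{e-1}/S)(s_e/S-1)^2_+$ contains such a variable, then $s_e$ is small, and the term vanishes.
\end{itemize}

Let $\varpi$ be a uniformly random injection. Consider an algorithm that makes $T-1$ queries in $\X_1\times\Y_1$, and regard its output pair as the $T$th query. Simulate it by answering the $j$th query with $F^{(j)}$. In the simulation, the $j$th query depends only on the random choices of the algorithm and on $\varpi(1),\dots,\varpi(j-1)$.

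Every query has norm at most some $\bar R$ that does not depend on $n_0$. So at most $\bar R^2/\eta^2$ indices carry an entry of absolute value at least $\eta$. Given the past, each of $\varpi(j),\dots,\varpi(T)$ is uniform on at least $n_0-T$ indices. By a union bound, with probability at least
\[
1-\frac{T^2\bar R^2}{\eta^2(n_0-T)},
\]
the $j$th query is small at all positions $\ge j$, for every $j\le T$. Choose $n_0$ so that this probability exceeds $1/2$. On this event, the claim and induction show that the simulation coincides with the true run. The output then has $s_E<\eta$, so it is not an $(\epsilon_0,\epsilon_0)$-KKT point.

\emph{Scaling.} Put $c_0=\epsilon_0/(13L_0)$, $\nu=L_0\varepsilon/(\epsilon_0L)$ and
\[
q=\lfloor\min\{\chi,c_0\kappa\}\rfloor,\qquad d=\big\lfloor\sqrt{c_0\kappa/q}\big\rfloor,\qquad
E=\Big\lfloor\frac{\epsilon_0^2L\bar\Delta}{300L_0\,dS\,\varepsilon^2}\Big\rfloor,\qquad\mu_0=\frac{L_0}\kappa .
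\]
Then $dS=qd^2\le c_0\kappa$. So $\mu_0\le\epsilon_0/(13dS)$, and $q,d,E\ge1$ if $C_1$ is large enough.

Multiply the sets by $\nu$ and the constraint matrices by $\bar a/q$, and take $f=(L\nu^2/L_0)F(\cdot/\nu)$. Since $r/\nu\le1$, the function $f$ is $L$-smooth and $(L/\kappa)$-strongly concave on the required neighborhood. The matrices have the stated norms. The diameter is at most $13dS\nu\le\kappa\varepsilon/L$, and the gap is at most $300EdS\,L\nu^2/L_0\le\bar\Delta$. This proves (a).

An $(\varepsilon,\delta)$-KKT point of the scaled instance gives a point of the normalized one. Its stationarity residuals are at most $\varepsilon L_0/(L\nu)=\epsilon_0$, and its constraint residual is at most $q\delta/(\bar a\nu)=q\epsilon_0/(L_0\chi)\le\epsilon_0$. Hence $T-1$ queries succeed with probability less than $1/2$. Finally, $S=qd\ge\frac12\sqrt{c_0\kappa q}$, and so
\[
T-1\ge2EKd=2(EdS)S\ge c_1\frac{L\bar\Delta}{\varepsilon^2}\sqrt{\kappa\min\{\kappa,\chi\}}
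\]
for an absolute constant $c_1>0$. This proves (b).
\end{proof}

\end{document}
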